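# Secure Aggregation using Multiparty Homomorphic Encryption: A Short Security Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Hosseini, Chen and Khisti asserts that their robust secure aggregation protocol, in which any $k$ clients can decrypt, is secure against $k-1$ semi-honest parties. We give a short proof, from one identity and three substitutions, that covers the setup and all iterations at once. It applies to every coalition of at most $k-1$ clients. It also applies when the central node joins the coalition, under a condition on the decrypting sets. We do not prove the theorem in the full threat model of the original paper, because there it is false: the central node and $k-2$ clients can recover the secret key from one iteration. With standard pairwise masks added to the protocol, our proof covers the full threat model. We also derive the compression theorems of that paper, with their original constants, from one symmetry identity.

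## I. Introduction

In federated learning, clients train a shared model by sending gradients to a central node. A gradient can reveal the data behind it, so the node should learn only the sum of the gradients. Multiparty homomorphic encryption (MPHE) offers a way to arrange this: the clients encrypt under a common public key, the node adds the ciphertexts, and the clients jointly decrypt the result.

Hosseini, Chen and Khisti [1] combine MPHE with Shamir's secret sharing so that any $k$ of the $N$ clients can decrypt. They call the protocol robust secure aggregation (RSA). Their main result [1, Thm. 7] is its security over $T$ iterations. They treat the setup, one decryption and repeated decryptions separately. Their argument uses a composition lemma for ring learning with errors (RLWE), the pseudorandomness of each decryption share, and several independence claims.

We work with the *sum* of the honest decryption shares instead. Up to a small error, this sum can be written without the secret key. Once the error is removed, only the usual security argument for the encryption scheme remains. We need no composition lemma, no independence of the decryption shares and no RLWE assumption about them.

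The scope of the theorem needs care. Its wording concerns a coalition of at most $k-1$ users, and we prove that statement in full (Theorem 1(a)). However, the threat model of [1] also admits the central node, and the proofs there give the adversary every decryption share. **In this stronger sense the theorem is false** (Theorem 2). For a corrupted central node, we prove security of the unchanged protocol under a condition on the decrypting sets (Theorem 1(b)), and of a masked protocol with no such condition (Theorem 1(c)).

Among related works, Bendlin and Damgård [2] and Asharov et al. [3] simulate a decryption share from the plaintext and hide the discrepancy with large noise. Mouchet et al. [4] use this idea for the BFV scheme. Our first substitution is this idea, and the other two are the standard argument for RLWE encryption [5]. The threshold mechanism of RSA is essentially that of Mouchet, Bertrand and Hubaux [6]. The closest work is by Colin de Verdière, Passelègue and Stehlé [7], who formalize threshold decryption when the decrypting set is known in advance. To our recollection, which we have not checked against its full text, [7] also gives a key-recovery attack on [6] and a repair by pseudorandom masks. We claim priority for neither idea. Our counterexample is an elementary one that fits the smaller coalitions allowed in [1]. Cho, Kim and Lee [8] attack a different Shamir-based scheme. Pairwise masks appear in secure aggregation [9] and in lattice threshold signatures [10].

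Section II collects the background, Section III fixes the model, and Section IV recalls the protocol. Section V contains the security proof and the counterexample. Section VI states the compression results, which are proved in the Appendix.

## II. Background

### A. Notation

Let $q$ be an odd prime, $n$ a power of two, and $R_q=\mathbb Z_q[X]/(X^n+1)$. Coefficients are represented in $(-q/2,q/2)$, and $\|\cdot\|$ is the largest absolute value of a coefficient. The set $R_3$ consists of the elements with coefficients in $\{-1,0,1\}$. We write $a\leftarrow D$ for sampling from a distribution, or uniformly from a set.

The error distribution $\chi$ is supported on $\|e\|\le B$. The smudging distribution $\chi_{smg}$ has independent coefficients, uniform on the integers in $[-B_{smg},B_{smg}]$. The plaintext modulus is $p$, and $\Delta=\lfloor q/p\rfloor$. The quantities $N$, $T$, $n$ and $\log q$ are polynomially bounded in the security parameter $\lambda$. We set
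$$E=BN(2nN+1).$$

### B. Shamir's Secret Sharing

The clients have distinct nonzero public points $x_j\in\mathbb Z_q$. A secret in $R_q$ is shared [11] by making it the constant term of an otherwise uniform polynomial $f$ over $R_q$ of degree at most $k-1$. Client $j$ receives $f(x_j)$. For a set $\mathcal P$ of $k$ clients, interpolation gives
$$f(y)=\sum_{j\in\mathcal P}f(x_j)\prod_{i\in\mathcal P\setminus\{j\}}\frac{x_i-y}{x_i-x_j}.\tag{1}$$
In particular, $f(0)=\sum_{j\in\mathcal P}r_jf(x_j)$, where $r_j=\prod_{i\in\mathcal P\setminus\{j\}}x_i/(x_i-x_j)$.

Polynomials with a given constant term correspond bijectively to their values at $k-1$ nonzero points. Hence any $k-1$ or fewer shares are jointly uniform and independent of the secret.

### C. BFV Encryption Scheme

Under a public key $(p_0,p_1)$, the BFV scheme [12] encrypts an integer polynomial $m$ as
$$(\Delta m+p_0u+e',\ p_1u+e''),\qquad u\leftarrow R_3,\quad e',e''\leftarrow\chi.\tag{2}$$
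We assume throughout that RLWE is hard for the ternary secrets this scheme uses, as [1] also requires.

**Definition 1** (RLWE assumption). For $a_0,a_1\leftarrow R_q$, $u\leftarrow R_3$ and $e',e''\leftarrow\chi$, the tuple $(a_0,a_1,a_0u+e',a_1u+e'')$ is computationally indistinguishable from uniform on $R_q^4$. That is, every polynomial-size distinguisher has advantage negligible in $\lambda$.

## III. System Model

There are $N\ge k$ clients and a central node. In iteration $t$, each client $i$ in a nonempty set $\mathcal U_t$ contributes an integer polynomial $m_i^t$, and a set $\mathcal P_t$ of $k$ clients decrypts. The desired output is $m^t=\sum_{i\in\mathcal U_t}m_i^t$. Inputs and their sums have coefficients in $[-p/2,p/2)$. A gradient with more than $n$ entries occupies several iterations.

The inputs and the public schedule $(\mathcal U_t,\mathcal P_t)_{t<T}$ are arbitrary but fixed. This covers training with exact aggregates, where the data and the training randomness determine all the gradients.

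*a) Threat Model and Assumptions.* A coalition is a fixed set $\mathcal A$ of at most $k-1$ clients, possibly joined by the central node. This includes the coalitions of [1], where the node is joined by at most $k-2$ clients. All parties follow the protocol, and channels are private. As in [1, Prop. 4], the coalition's view consists of its inputs, its random coins and the messages it receives.

*b) Privacy Goals.* A random variable is *simulatable* if, for every choice of inputs, it is computationally indistinguishable from the output of a polynomial-time algorithm given only the inputs of $\mathcal A$ and the sums $m^t$. The protocol is *secure* against a coalition if the coalition's view is simulatable.

## IV. Robust Secure Aggregation

### A. Setup Phase

The central node publishes $p_1\leftarrow R_q$. Client $i$ draws $s_i\leftarrow R_3$ and $e_i\leftarrow\chi$, and sends $p_{0,i}=-(p_1s_i+e_i)$ to the node. It also shares $s_i$ using a polynomial $f_i$, sending $s_{i,j}=f_i(x_j)$ to client $j$.

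The node publishes $p_0=\sum_i p_{0,i}$, and client $j$ keeps $s'_j=\sum_i s_{i,j}$. With $f=\sum_i f_i$, we have $s'_j=f(x_j)$, and the secret key is $s=f(0)=\sum_i s_i$.

### B. Aggregation Phase

Each $i\in\mathcal U_t$ encrypts $m_i^t$ by (2) and sends the ciphertext to the node, which broadcasts the sum $(c_0^t,c_1^t)$. Let $r_j^t$ be the reconstruction coefficients of $\mathcal P_t$. Each $j\in\mathcal P_t$ returns the decryption share
$$h_j^t=r_j^ts'_jc_1^t+\eta_j^t,\qquad \eta_j^t\leftarrow\chi_{smg}.\tag{3}$$
The node multiplies $c_0^t+\sum_jh_j^t$ by $p/q$, rounds, reduces modulo $p$, and announces the result.

### C. Masked Variant

This variant is not part of [1], and we use it only in Theorem 1(c). Let $F$ be a pseudorandom function with values in $R_q$. During setup, each pair of clients privately shares a key $K_{ij}=K_{ji}$. In iteration $t$, client $j$ is told $\mathcal P_t$ and replaces $h_j^t$ by
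$$h_j^t+\sum_{i\in\mathcal P_t,\ i>j}F_{K_{ij}}(t)-\sum_{i\in\mathcal P_t,\ i<j}F_{K_{ij}}(t).$$
The masks cancel in the sum. They cost each decrypting client $k-1$ evaluations of $F$.

## V. Analysis

### A. Correctness Analysis

Decrypting (2) with $s$ leaves the error $e'+se''-u\sum_ie_i$, whose norm is at most $B(2nN+1)$. Adding at most $N$ ciphertexts gives
$$c_0^t+sc_1^t=\Delta m^t+\varepsilon^t,\qquad\|\varepsilon^t\|\le E.\tag{4}$$
Since $\sum_jr_j^ts'_j=s$, we obtain the identity on which the analysis rests:
$$c_0^t+\sum_{j\in\mathcal P_t}h_j^t=\Delta m^t+\varepsilon^t+\sum_{j\in\mathcal P_t}\eta_j^t.\tag{5}$$
Also $\|\Delta m^t-(q/p)m^t\|\le p/2$. The announced result is therefore $m^t$ whenever
$$E+kB_{smg}+p/2<q/(2p).\tag{6}$$
This is the condition of [1, Thm. 4], with an extra $p/2$ for the rounding in $\Delta$. The security proof does not use it.

### B. Security Analysis

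In this subsection we make the hypothesis of [1, Thms. 6 and 7], that $E/(kB_{smg})$ is negligible.

For a set of clients $\mathcal C\supseteq\mathcal A$, let the transcript $W_{\mathcal C}$ consist of:

- the inputs and coins of $\mathcal A$;
- $p_1$, every $p_{0,i}$, and every individual ciphertext;
- the shares $s_{i,j}$ received, and the shares $h_j^t$ sent, by the clients $j\in\mathcal C$;
- for each $t$, the sum $\bar h^t=\sum_{j\in\mathcal P_t\setminus\mathcal C}h_j^t$ of the other decryption shares.

**Lemma 1.** *If $|\mathcal C|\le k-1$, then $W_{\mathcal C}$ is simulatable.*

*Proof.* By (3) and (5),
$$\bar h^t=\Delta m^t-c_0^t-\sum_{j\in\mathcal P_t\cap\mathcal C}r_j^ts'_jc_1^t+\sum_{j\in\mathcal P_t\setminus\mathcal C}\eta_j^t+\varepsilon^t.\tag{7}$$
Generate $W_{\mathcal C}$ using this formula, and make three substitutions.

*Step 1: replace every $\varepsilon^t$ in (7) by zero.* Since $|\mathcal P_t|>|\mathcal C|$, the last sum has at least one term $\eta_j^t$. Choose one for each $t$, and condition on all other randomness. The chosen terms occur nowhere else in $W_{\mathcal C}$. Their $nT$ coefficients are independent and uniform on $2B_{smg}+1$ consecutive integers, and the errors shift each by at most $E$. The statistical distance is thus at most $nTE/(2B_{smg}+1)$. This is negligible because $nTk$ is polynomially bounded.

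*Step 2: fix a client $z\notin\mathcal C$ and replace $p_{0,z}$ by a uniform element.* The setup coins of $z$ now enter only through $p_{0,z}$ and $(s_{z,j})_{j\in\mathcal C}$. There are at most $k-1$ of these shares, so they can be drawn uniformly without knowing $s_z$. The whole experiment can therefore be run from the RLWE sample $(p_1,-p_{0,z})$, and the change is indistinguishable. Afterwards we may equivalently draw $p_0$ uniformly and set $p_{0,z}=p_0-\sum_{i\ne z}p_{0,i}$.

*Step 3: replace each ciphertext of a client outside $\mathcal A$ by a uniform pair.* The key $(p_0,p_1)$ is now uniform. By Step 1, the coins $u,e',e''$ of such a ciphertext are used only to form it. Definition 1 therefore applies directly to (2), once for each of at most $NT$ ciphertexts.

The final experiment uses only the inputs of $\mathcal A$ and the sums $m^t$, so it is a simulator. ∎

**Theorem 1** (Security). *Let $|\mathcal A|\le k-1$. The setup followed by $T$ iterations is secure in each of the following cases.*

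*(a) The protocol is RSA, the coalition is $\mathcal A$, and the schedule is arbitrary.*

*(b) The protocol is RSA, the coalition is $\mathcal A$ with the central node, and some set $\mathcal C\supseteq\mathcal A$ of $k-1$ clients lies in every $\mathcal P_t$. This holds, in particular, if the decrypting set is fixed and contains $\mathcal A$, and it always holds if $k=N$.*

*(c) The protocol is the masked variant, the coalition is $\mathcal A$ with the central node, and the schedule is arbitrary.*

*Proof.* (a) The view is efficiently computable from $W_{\mathcal A}$.

(b) The set $\mathcal P_t\setminus\mathcal C$ has one member, whose decryption share is $\bar h^t$. So the view is efficiently computable from $W_{\mathcal C}$.

(c) The simulator draws the keys $K_{ij}$ held by $\mathcal A$ itself. The other keys are hidden, so their outputs may be replaced by independent uniform elements. Fix one member of $\mathcal P_t\setminus\mathcal A$. Every other member shares a fresh uniform mask with it. Hence the messages of $\mathcal P_t\setminus\mathcal A$, less the masks known to $\mathcal A$, are uniform subject to having sum $\bar h^t$. They can be sampled from $W_{\mathcal A}$.

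In each case Lemma 1 finishes the proof. ∎

The statements for the separate phases [1, Thms. 5 and 6] were not needed above, but they follow from the same steps. Here honest keys are drawn as the protocol prescribes, and indistinguishability holds jointly with the simulator's input.

**Corollary 1.** *(i) For every coalition, the view of the setup can be simulated from $p_0$, $p_1$ and $(f_j,e_j,s'_j)_{j\in\mathcal A}$.*

*(ii) If $\mathcal A\subseteq\mathcal P_t$, all decryption shares of iteration $t$ can be simulated from $(c_0^t,c_1^t)$, $m^t$ and $(s'_j,\eta_j^t)_{j\in\mathcal A}$, within statistical distance $nE/(2B_{smg}+1)$.*

*Proof.* (i) Fix $z\notin\mathcal A$. Draw fresh coins for the other honest clients, and obtain $p_{0,z}$ and $(s_{z,j})_{j\in\mathcal A}$ by subtraction from the given totals. With the true coins in place of the fresh ones, this procedure produces the real view. In both experiments, make the true $p_{0,z}$ uniform as in Step 2. The totals then become independent of the coins of all $i\ne z$, and the two experiments coincide.

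(ii) Choose $\mathcal A\subseteq\mathcal C\subset\mathcal P_t$ with $|\mathcal C|=k-1$. The key shares of $\mathcal C$ are uniform and independent of $s$ and the ciphertexts. Draw those that are not given, together with the missing smudging noise. Use (3) for $j\in\mathcal C$, and use (7) without $\varepsilon^t$ for the last client. Step 1 gives the bound. ∎

### C. A Counterexample for the Full Threat Model

The condition in Theorem 1(b) cannot simply be dropped. A key share held outside the decrypting set gives a second linear equation for the smudging noise, in addition to (5).

Consider one iteration of RSA and omit the index $t$. Let $\mathcal O$ be a set of $\ell\ge1$ clients outside $\mathcal P$, and let $\mathcal H\subseteq\mathcal P$ have $\ell+2$ members. The coalition consists of the central node and $\mathcal A=(\mathcal P\setminus\mathcal H)\cup\mathcal O$. It contains exactly $k-2$ clients, so it is allowed by [1, Sec. III].

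**Theorem 2** (Key recovery). *Suppose that (6) holds and that the points of $\mathcal H\cup\mathcal O$ are integers in $[1,M]$. Suppose also that the points of $\mathcal O$ are primes exceeding all points of $\mathcal H$, and that*
$$\prod_{a\in\mathcal O}x_a>2E,\qquad q>2(\ell+2)M^{\ell+2}B_{smg}.\tag{8}$$
*Then the coalition computes $s$ in polynomial time, except with probability at most $n/q$ plus a negligible term.*

*Proof.* Fix $a\in\mathcal O$. Evaluate (1) at $x_a$ and multiply by $\kappa=\prod_{i\in\mathcal P}x_i/(x_i-x_a)$. This gives
$$\kappa s'_a=\sum_{j\in\mathcal P}\frac{x_j}{x_j-x_a}\,r_js'_j.$$
Multiplying by $c_1$ and using (3), we get
$$\sum_{j\in\mathcal P}\frac{x_j}{x_j-x_a}\,h_j-\kappa s'_ac_1=\sum_{j\in\mathcal P}\frac{x_j}{x_j-x_a}\,\eta_j.\tag{9}$$
The coalition knows the left side, and it knows $\eta_j$ for $j\in\mathcal P\setminus\mathcal H$. Removing those terms and clearing denominators, it obtains
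$$w_a=\sum_{j\in\mathcal H}\eta_j\,x_j\prod_{i\in\mathcal H\setminus\{j\}}(x_i-x_a)$$
modulo $q$. By (8), the coefficients of this integer polynomial are smaller than $q/2$ in absolute value, so $w_a$ is known over the integers. Now
$$w_a\equiv\Big(\prod_{i\in\mathcal H}x_i\Big)\sum_{j\in\mathcal H}\eta_j\pmod{x_a},$$
and the product is invertible modulo the prime $x_a$. Thus the coalition knows $\sum_{j\in\mathcal P}\eta_j$ modulo $x_a$.

By (5) and (6), it also knows $m$ and the integer polynomial $\varepsilon+\sum_{j\in\mathcal P}\eta_j$. It therefore knows $\varepsilon$ modulo every $x_a$ with $a\in\mathcal O$. Since $\|\varepsilon\|\le E$, the Chinese remainder theorem and (8) determine $\varepsilon$. Equation (4) then gives $sc_1$, and hence $s$ if $c_1$ is invertible.

The ring $R_q$ is a product of at most $n$ fields, each with at least $q$ elements. A uniform element is thus noninvertible with probability at most $n/q$. By Definition 1, $c_1$ is indistinguishable from uniform. Invertibility can be tested efficiently, so the same bound holds for $c_1$ up to a negligible term. ∎

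With $s$, the node decrypts each individual ciphertext. It can then distinguish the inputs $(0,1)$ and $(1,0)$ of two honest contributors. A simulator receives the same data in both cases, so no simulator exists.

**Remark 1** (Parameters). Let $B\ge1$ and $p\ge3$ be polynomially bounded, let $B_{smg}=2^\lambda$, and let $q$ be a prime between $2^{2\lambda}$ and $2^{2\lambda+1}$. The polynomially bounded dimension $n$ may be as large as the RLWE assumption requires. For large $\lambda$, condition (6) and the correctness and security conditions of [1] all hold. The remaining hypotheses of Theorem 2 hold in each of the following cases.

1. *Any threshold $3\le k<N$.* Take $\ell=1$. Give $\mathcal H$ the points $1,2,3$, and give the client in $\mathcal O$ a prime between $2E$ and $4E$. For $N=4$ and $k=3$, the coalition is the node and one client.
2. *The usual points $1,\dots,N$.* Take $N=\lambda$ and $k=\lceil3N/4\rceil$. Choose an integer constant $c$ with $E\le\lambda^c$, and put $\ell=c+1$. Let $\mathcal H$ hold the points $1,\dots,\ell+2$, and let $\mathcal O$ hold $\ell$ primes in $(N/2,N]$. Let $\mathcal P$ be any set of $k$ clients that contains $\mathcal H$ and avoids $\mathcal O$.

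**Remark 2.** With these parameters, the one-iteration statement [1, Thm. 6] also fails once corrupted clients may lie outside $\mathcal P$. Its simulator, followed by the attack, would compute from $(c_0,c_1)$ and $m$ an element $s$ with $\|s\|\le N$ that satisfies (4). A uniform pair admits such an $s$ with probability at most $((2N+1)(2E+1)/q)^n$. Yet $(c_0,c_1)$ is indistinguishable from uniform by Steps 2 and 3.

**Remark 3.** The argument in [1] breaks where it treats the decryption shares as independent. It relies on [1, Cor. 1], which says that $k$ key shares are independent and uniform, although their combination $\sum_jr_js'_j=s$ is short. It also does not condition on the key shares of corrupted clients outside $\mathcal P$, which produce (9).

## VI. Gradient Compression in Federated Learning

The remaining theorems of [1] concern a sketch applied before encryption. Let $\Phi$ be a $d'\times d$ matrix with independent entries, equal to $1$ and $-1$ with probability $\theta/2$ each and to $0$ otherwise, where $0<\theta\le1$. Put $\alpha=\theta d'$, $r=d/d'$ and $r'=r+1+1/\alpha$. The next two statements are [1, Thms. 8–10] at full strength. Our proofs avoid the fourth-order expansion, the induction on $d$ and the binomial sums used there.

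**Theorem 3.** *For every $\mathbf g\in\mathbb R^d$,*
$$\mathbb E\,\Phi^T\Phi\mathbf g=\alpha\mathbf g,\qquad \mathbb E\|\Phi^T\Phi\mathbf g\|_2^2\le\alpha^2r'\|\mathbf g\|_2^2,\qquad \mathbb E\|\Phi\mathbf g\|_1\ge\frac{\alpha\|\mathbf g\|_1}{1+\alpha r}.$$

**Theorem 4.** *For $\mathbf g\ne0$, the bound $\mathbb E\|\beta\mathbf v-\mathbf g\|_2^2\le(1-\delta)\|\mathbf g\|_2^2$ holds in both of the following cases.*

*(i) $\mathbf v=\Phi^T\Phi\mathbf g$, with $\beta=1/(\alpha r')$ and $\delta=1/r'$.*

*(ii) $\mathbf v=\Phi^T\operatorname{sign}(\Phi\mathbf g)$, where $\operatorname{sign}(0)=1$, with*
$$\beta=\frac{\|\mathbf g\|_1}{d(1+\alpha)(1+\alpha r)},\qquad \delta=\frac{\alpha}{(1+\alpha)(1+\alpha r)^2}\cdot\frac{\|\mathbf g\|_1^2}{d\|\mathbf g\|_2^2}.$$

## VII. Conclusion

The sum of the honest decryption shares in RSA can always be simulated, and this one fact gives every case of Theorem 1. The individual shares can reveal the secret key, so the unmodified protocol is not secure in the full threat model of [1]. Pairwise masks restore that guarantee. Theorems 1 and 2 do not classify every schedule. In particular, we neither prove nor refute the security of unmasked RSA against the central node alone when the decrypting sets vary freely.

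## References

[1] E. Hosseini, S. Chen, and A. Khisti, "Secure aggregation in federated learning using multiparty homomorphic encryption," arXiv:2503.00581, 2025.

[2] R. Bendlin and I. Damgård, "Threshold decryption and zero-knowledge proofs for lattice-based cryptosystems," in *TCC*, 2010.

[3] G. Asharov, A. Jain, A. López-Alt, E. Tromer, V. Vaikuntanathan, and D. Wichs, "Multiparty computation with low communication, computation and interaction via threshold FHE," in *EUROCRYPT*, 2012.

[4] C. Mouchet, J. Troncoso-Pastoriza, J.-P. Bossuat, and J.-P. Hubaux, "Multiparty homomorphic encryption from ring-learning-with-errors," *Proc. Privacy Enhancing Technologies*, no. 4, pp. 291–311, 2021.

[5] V. Lyubashevsky, C. Peikert, and O. Regev, "On ideal lattices and learning with errors over rings," *J. ACM*, vol. 60, no. 6, 2013.

[6] C. Mouchet, E. Bertrand, and J.-P. Hubaux, "An efficient threshold access-structure for RLWE-based multiparty homomorphic encryption," *J. Cryptology*, vol. 36, 2023.

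[7] F. Colin de Verdière, A. Passelègue, and D. Stehlé, "On threshold fully homomorphic encryption with synchronized decryptors," Cryptology ePrint Archive, Paper 2026/031.

[8] W. Cho, J. Kim, and C. Lee, "(In)security of threshold fully homomorphic encryption based on Shamir secret sharing," Cryptology ePrint Archive, Paper 2024/1858.

[9] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *ACM CCS*, 2017.

[10] R. del Pino, S. Katsumata, M. Maller, F. Mouhartem, T. Prest, and M.-J. Saarinen, "Threshold Raccoon: Practical threshold signatures from standard lattice assumptions," in *EUROCRYPT*, 2024.

[11] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, no. 11, pp. 612–613, 1979.

[12] J. Fan and F. Vercauteren, "Somewhat practical fully homomorphic encryption," Cryptology ePrint Archive, Paper 2012/144.

## Appendix: Compression Proofs

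**Proof of Theorem 3.** Let $\phi^T$ be a row of $\Phi$, and let $K=\|\phi\|_2^2$ count its nonzero entries. Then $K$ is binomial with mean $\theta d=\alpha r$, and $\mathbb EK^2\le\theta d(1+\alpha r)$. For every function $w$,
$$\mathbb E\big[w(K)\,\phi\phi^T\big]=\frac{\mathbb E[Kw(K)]}{d}\,I_d.\tag{10}$$
Indeed, sign symmetry makes the off-diagonal entries vanish, permutation symmetry makes the diagonal entries equal, and the traces agree. The three claims correspond to three choices of $w$.

For $w=1$, summing (10) over the $d'$ rows gives $\mathbb E\,\Phi^T\Phi=\alpha I_d$.

For $w=K$, we get $\mathbb E\|\phi\phi^T\mathbf g\|_2^2\le\theta(1+\alpha r)\|\mathbf g\|_2^2$. The vector $\Phi^T\Phi\mathbf g$ has mean $\alpha\mathbf g$ and is a sum of $d'$ independent copies of $\phi\phi^T\mathbf g$. Variances add, so its second moment is at most $(\alpha^2+\alpha(1+\alpha r))\|\mathbf g\|_2^2=\alpha^2r'\|\mathbf g\|_2^2$.

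For $w=1/K$, with $w(0)=0$, let $\sigma=\operatorname{sign}(\mathbf g)$. Since $|w(K)\sigma^T\phi|\le1$,
$$\mathbb E|\phi^T\mathbf g|\ge\sigma^T\,\mathbb E\big[w(K)\phi\phi^T\big]\,\mathbf g=\frac{1-(1-\theta)^d}{d}\|\mathbf g\|_1\ge\frac{\theta\|\mathbf g\|_1}{1+\theta d}.$$
The last step uses $(1-\theta)^d\le e^{-\theta d}\le1/(1+\theta d)$. Summing over the rows gives the third claim. ∎

**Proof of Theorem 4.** As in [1], we expand the square. If $\mathbb E\langle\mathbf v,\mathbf g\rangle\ge a>0$ and $\mathbb E\|\mathbf v\|_2^2\le b$, then $\beta=a/b$ gives
$$\mathbb E\|\beta\mathbf v-\mathbf g\|_2^2\le\|\mathbf g\|_2^2-a^2/b.$$
In case (i), Theorem 3 allows $a=\alpha\|\mathbf g\|_2^2$ and $b=\alpha^2r'\|\mathbf g\|_2^2$.

In case (ii), $\langle\mathbf v,\mathbf g\rangle=\|\Phi\mathbf g\|_1$, so Theorem 3 allows $a=\alpha\|\mathbf g\|_1/(1+\alpha r)$. Each $|v_i|$ is at most the number of nonzero entries in column $i$, which is binomial with mean $\alpha$. We may therefore take $b=d\alpha(1+\alpha)$. In both cases, substitution gives the stated $\beta$ and $\delta$. ∎
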